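# The inconsistency tolerance of a safeguarded self-adaptive method for the multiple-set split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much inconsistency the inertial method of Taddele, Kumam and Gebrie can absorb. Its stepsize has the form $\rho F/\max\{1,\|\nabla F\|^2\}$ with $0<\rho<4$. We consider one domain set and $M$ range sets, with fixed weights, half-spaces generated by distance functions, and the method's usual conditions on the inertial and viscosity parameters. We assume that the weighted sum of fourth powers of the residuals attains its minimum. If the normalized residuals at a minimizer are below an explicit tolerance, the unmodified method converges strongly to a minimizer from every starting point. For $M=1$, the largest such tolerance is $\sqrt{(4-\rho)/\rho}$ when $\rho\le2$ and $(4-\rho)/2$ when $\rho\ge2$. For every $M\ge2$, it is $1$ when $\rho\le4/3$ and $(4-\rho)/2$ when $\rho\ge3$; between these ranges we locate it within a factor $3/2$. With two domain sets, or with general level functions, arbitrarily small inconsistency can destroy convergence.

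**MSC:** 47H09; 47J25; 65K10; 90C25

**Keywords:** Multiple-set split feasibility problem; Inconsistent constraints; Self-adaptive stepsize; Safeguard; Strong convergence

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given nonempty closed convex sets $C_i\subset H_1$ and $Q_j\subset H_2$, the multiple-set split feasibility problem (MSSFP) of Censor et al. [1] asks for
$$x\in\bigcap_{i=1}^N C_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^M Q_j. \tag{1}$$
The case $N=M=1$ is the split feasibility problem (SFP) of Censor and Elfving [2].

Byrne's CQ algorithm [3] solves the SFP with a stepsize that depends on $\|A\|$. Yang [4] replaced its projections by projections onto half-spaces. López et al. [5] removed the dependence on $\|A\|$ by using a stepsize of Polyak type [6].

Taddele, Kumam and Gebrie [7] combined these ideas with inertia and viscosity, and proved strong convergence whenever (1) has a solution. Their method uses stepsizes
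$$\rho_n\frac{F(y)}{\max\{1,\|\nabla F(y)\|^2\}}, \tag{2}$$
where $F$ is a sum of a domain residual term and a range residual term. A safeguard $\max\{1,\cdot\}$ of this kind also occurs in subgradient methods [8]. In [7] it keeps the denominator away from zero.

Measured data often make (1) inconsistent. Gradient projection methods with suitable stepsizes then find least-squares solutions [1, 3, 9]; see the survey [10]. Knowledge of $\|A\|$ can be avoided by estimating curvature from earlier iterates [11]. Zhang et al. [12] obtain exact convergence in expectation for inconsistent problems by forcing a Polyak-type stepsize to decrease.

Rule (2) does neither, and on an inconsistent problem it uses the wrong optimal value, namely zero. For the plain Polyak rule, Orabona and D'Orazio [13] show that this error can make the minimizer unstable and produce cycles. Oikonomou and Loizou [14] analyze the safeguarded rule for convex Lipschitz functions. When the optimal value is underestimated, their guarantee is convergence to a neighborhood.

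This leads to the following question.

> *If the method of [7] is run unchanged on a problem without a solution, can it still converge exactly? If so, what is its limit, and how much inconsistency does it tolerate?*

We take $N=1$, write $C=C_1$, and fix weights $w_j>0$ with $\sum_jw_j=1$. Put
$$F_j(x)=\tfrac12\operatorname{dist}^2(x,C)+\tfrac12\operatorname{dist}^2(Ax,Q_j),\qquad S=\arg\min\sum_{j=1}^Mw_jF_j^2. \tag{3}$$
We assume $S\ne\emptyset$. For $M=1$, the set $S$ consists of the least-squares solutions. For $M\ge2$, it consists of *least fourth-power* solutions. We measure the inconsistency by
$$\delta=\max_j\sqrt{2LF_j(x^*)},\qquad L=1+\|A\|^2,\quad x^*\in S. \tag{4}$$
Each $\sqrt{F_j}$ is convex and $t\mapsto t^4$ is strictly convex, so $F_j$ is constant on $S$. Hence $\delta$ does not depend on $x^*$.

Suppose that the half-spaces are generated by distance functions and that the parameters satisfy the conditions of [7], with $\rho_n\le\rho<4$. We prove strong convergence to a point of $S$ whenever $\delta<\tau_M(\rho)$, where
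$$\tau_1(\rho)=\begin{cases}\sqrt{(4-\rho)/\rho},&0<\rho\le2,\\ (4-\rho)/2,&2\le\rho<4,\end{cases} \tag{5}$$
and, for every $M\ge2$,
$$\tau_M(\rho)=\begin{cases}1,&0<\rho\le4/3,\\ \max\Big\{\frac12,\ \frac{\sqrt{16/\rho-3}-1}{2}\Big\},&4/3<\rho<3,\\ (4-\rho)/2,&3\le\rho<4.\end{cases} \tag{6}$$

The constant (5) is optimal for every $\rho$. The constant (6) is optimal for $\rho\le4/3$ and for $\rho\ge3$, which includes both values $\rho=1$ and $\rho=3.5$ used in the experiments of [7]. Thus, for $\rho\ge3$, any number of range sets with any weights has exactly the same tolerance as one set. For $M\ge2$ and $4/3<\rho<3$ we prove only that (6) is within a factor $3/2$ of optimal.

## 2 Preliminary

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $P_D$ for the metric projection onto a nonempty closed convex set $D$.

Let $H=H_1\times H_2$ and $Bx=(x,Ax)$, so that $\|B\|^2=L$. For $r\in H$, define
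$$q=L^{-1/2}B^*r,\qquad s=(I-L^{-1}BB^*)^{1/2}r.$$
The map $r\mapsto(q,s)$ is a linear isometry, and we identify $r$ with $(q,s)$. We also put
$$R=\|r\|,\quad \hat R=\min\{R,1\},\quad m=\max\{1,\|q\|\},\quad t=\frac{R^2}{m^2},\quad \Gamma(r)=tq.$$
Note that $\hat R^2\le t\le R^2$. Stars, primes and indices on $r$ carry over to these quantities.

**Lemma 2.1** *Let $D\subset H$ be nonempty, closed and convex. Put $F(x)=\frac12\operatorname{dist}^2(Bx,D)$ and $r_D(x)=\sqrt L\,(I-P_D)Bx$. Then $F$ is convex, differentiable and weakly lower semicontinuous, and $r_D$ is $L$-Lipschitz. For $r=r_D(x)$, $r^*=r_D(x^*)$ and $u=L(x-x^*)$, we have $\nabla F(x)=q$, $2LF(x)=R^2$, and*
$$\langle q,u\rangle\ge\langle r,r-r^*\rangle,\qquad \langle q^*,u\rangle\le\langle r^*,r-r^*\rangle. \tag{7}$$

*Proof* Everything except (7) is standard [15]. With $p=P_DBx-P_DBx^*$, we have $\sqrt L\,B(x-x^*)=r-r^*+\sqrt L\,p$. The variational characterization of $P_D$ gives $\langle r,p\rangle\ge0\ge\langle r^*,p\rangle$. Taking inner products with $r$ and with $r^*$ proves (7). □

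**Lemma 2.2** *If $t,t'\le\sigma$, then $\|\Gamma(r)-\Gamma(r')\|\le(1+2\sigma)\|r-r'\|$.*

*Proof* Put $h=q/m^2$ and $h'=q'/m'^2$. The difference $(mm')^2\|h-h'\|^2-\|q-q'\|^2$ is zero if $\|q\|$ and $\|q'\|$ lie on the same side of $1$. Otherwise it equals $(1-\|q\|^2)(1-\|q'\|^2)\le0$. Hence $\|h-h'\|\le\|q-q'\|/(mm')$. Now
$$\Gamma(r)-\Gamma(r')=RR'(h-h')+(R-R')(Rh+R'h'),$$
while $R\|h\|\le\sqrt t$ and $R'\|h'\|\le\sqrt{t'}$. This gives the constant $\sigma+2\sqrt\sigma\le1+2\sigma$. □

**Lemma 2.3** *Let $d=\|r^*\|\le1$, and put*
$$\Lambda=\langle tr-d^2r^*,\,r-r^*\rangle,\qquad E=tq-d^2q^*,\qquad k=\hat R^2+\hat Rd+d^2.$$
*Then $\Lambda\ge0$ and $\|E\|^2\le k\Lambda$. If $R\ge d$, then also*
$$\Lambda\ge\hat R^2(R-d)^2\quad\text{and}\quad\Lambda\ge(\hat R-d)\|E\|. \tag{8}$$

*Proof* Suppose $R\ge d$, and put $b=t-d^2\ge\hat R^2-d^2\ge0$. Then
$$\Lambda=d^2\|r-r^*\|^2+b\langle r,r-r^*\rangle\ge d^2\|r-r^*\|^2+bR(R-d). \tag{9}$$
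It follows that $\Lambda\ge t(R-d)^2$ and $\Lambda\ge k(\hat R-d)^2$.

If $R\le1$, then $b\|q\|^2\le(R^2-d^2)R^2$. If $R\ge1$, then $b\|q\|^2\le bm^2\le R^2-d^2$. In either case,
$$b^2\|q\|^2\le b\hat R^2(R^2-d^2)\le(\hat R^2+\hat Rd)\,bR(R-d).$$
Since $E=d^2(q-q^*)+bq$, the Cauchy–Schwarz inequality and (9) give $\|E\|^2\le k\Lambda$. Therefore $\Lambda^2\ge k(\hat R-d)^2\Lambda\ge(\hat R-d)^2\|E\|^2$, which completes (8).

If $R<d$, then $t=R^2$, and $\Lambda$, $\|E\|$, $k$ are unchanged when $r$ and $r^*$ are interchanged. The first case applies. □

**Lemma 2.4** ([16, Lemma 2.6]) *Suppose $a_n\ge0$ and $a_{n+1}\le(1-\sigma_n)a_n+\sigma_nb_n$, where $\sigma_n\in(0,1)$ and $\sum\sigma_n=\infty$. If $\limsup_kb_{n_k}\le0$ for every subsequence satisfying $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$, then $a_n\to0$.*

## 3 Main result

At the iterate $x_n$, we use closed convex sets $C_n\supset C$ and $Q_{j,n}\supset Q_j$ such that
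$$P_{C_n}x_n=P_Cx_n,\qquad P_{Q_{j,n}}Ax_n=P_{Q_j}Ax_n. \tag{10}$$
Define $F_{j,n}(y)=\frac12\operatorname{dist}^2(y,C_n)+\frac12\operatorname{dist}^2(Ay,Q_{j,n})$.

---

**Algorithm 1**

**Initialization:** Take $x_0,x_1\in H_1$ and a contraction $V:H_1\to H_1$ with constant $\gamma\in[0,1)$.

For $n\ge1$, compute
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\[2pt] z_n=y_n-\rho_n\displaystyle\sum_{j=1}^Mw_j\frac{F_{j,n}(y_n)}{\max\{1,\|\nabla F_{j,n}(y_n)\|^2\}}\nabla F_{j,n}(y_n),\\[2pt] x_{n+1}=\alpha_nV(y_n)+(1-\alpha_n)z_n.\end{cases}$$

---

*Remark 3.1* In [7], each set is written as $\{c\le0\}$ and is relaxed by linearizing $c$ at $x_n$ or $Ax_n$. If $c$ is the distance function of the set, then (10) holds for every choice of subgradient. Thus Algorithm 1 contains [7, Algorithm 1] with $N=1$, fixed weights and distance functions. The choice $C_n=C$, $Q_{j,n}=Q_j$ is also allowed.

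**Theorem 3.2** *Let $0<\rho<4$ and $S\ne\emptyset$. Suppose that (10) holds and that*

(C1) $0<\alpha_n<1$, $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(C2) $0\le\theta_n\le\theta<1$ *and* $\frac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$;

(C3) $0<\inf_n\rho_n\le\sup_n\rho_n\le\rho$.

*If $\delta<\tau_M(\rho)$, then Algorithm 1 converges strongly to the unique point $\bar x$ satisfying $\bar x=P_SV(\bar x)$.*

For the proof, put $D_j=C\times Q_j$ and
$$G(x)=\sum_jw_j\Gamma(r_{D_j}(x))=2L\sum_jw_j\frac{F_j(x)\nabla F_j(x)}{\max\{1,\|\nabla F_j(x)\|^2\}}.$$
Where the safeguard is active for every $j$, this is the gradient of $L\sum_jw_jF_j^2$. The interpretation of Polyak steps as gradient steps on a squared objective appears in [13]. Elsewhere $G$ need not be a gradient, and the following global inequality is the main step.

**Lemma 3.3** *For $x\in H_1$, $x^*\in S$ and $u=L(x-x^*)$, the inequality*
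$$\langle G(x),u\rangle\ge\kappa\|G(x)\|^2 \tag{11}$$
*holds in each of the following situations:*

(i) *$M=1$, with $\kappa=1-\delta/2$ if $\delta\le1$ and $\kappa=1/(1+\delta^2)$ if $\delta\ge1$;*

(ii) *$M$ is arbitrary, $\delta\le1$, and $\kappa=1/(1+\delta+\delta^2)$;*

(iii) *$M$ is arbitrary, $\delta\le1/2$, and $\kappa=1-\delta/2$.*

*Proof* Write $G=G(x)$, $r_j=r_{D_j}(x)$, $r_j^*=r_{D_j}(x^*)$ and $d_j=\|r_j^*\|\le\delta$. Optimality of $x^*$ gives
$$\sum_jw_jd_j^2q_j^*=0. \tag{12}$$
In estimates involving a single $j$, we omit the index.

(i) Here $q^*=0$. The second inequality in (7) gives $\sigma:=\|s\|\ge\delta$. The first gives $\langle q,u\rangle\ge\|q\|^2+b$, where $b=\sigma(\sigma-\delta)\ge0$.

The maximum of $\delta\sigma/(1+\sigma^2)$ over $\sigma\ge\delta$ is $1-\kappa$. Hence $1+b\ge\kappa(1+\sigma^2)$. If $\|q\|\ge1$, adding $\|q\|^2-1$ gives $\|q\|^2+b\ge\kappa R^2$. If $\|q\|\le1$, then
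$$\|q\|^2+b\ge\|q\|^2(1+b)\ge\kappa\|q\|^2R^2.$$
In both cases $\langle q,u\rangle\ge\kappa t\|q\|^2$. Multiplication by $t$ proves (11).

(ii) Use the notation of Lemma 2.3. By (12) and (7),
$$G=\sum_jw_jE_j,\qquad\langle G,u\rangle\ge\sum_jw_j\Lambda_j. \tag{13}$$
Since $k_j\le1+\delta+\delta^2$, Lemma 2.3 and convexity of $\|\cdot\|^2$ prove (11).

(iii) By (ii), we may assume $\delta>0$. Note that $\kappa\ge3/4$ and $\kappa\delta^2\le3/16$. Put $v=\kappa G$ and $\nu=\|v\|$. We must show that $\langle G,u\rangle\ge\nu^2/\kappa$.

*Case 1: $\nu\le\delta/4$.* We claim that, for every $j$,
$$\Lambda-2\nu\|E\|+\nu^2/\kappa\ge0. \tag{14}$$
If $R\le3\delta/2$, then $\kappa k\le\frac{19}{4}\kappa\delta^2<1$. Thus $\Lambda\ge\kappa\|E\|^2$, which implies (14). Otherwise $\hat R-d\ge\delta/2\ge2\nu$, and (14) follows from (8).

Now average (14), and use (13) together with $\sum_jw_j\|E_j\|\ge\|G\|=\nu/\kappa$. This settles Case 1.

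In the remaining cases, we choose a number $\lambda$ independent of $j$ and consider
$$\Psi=t\langle r,r-r^*\rangle-2t\langle q,v\rangle+\frac{\nu^2}{\kappa}+\lambda d^2\langle q^*,v\rangle.$$
By (7) and (12),
$$\sum_jw_j\Psi_j\le\langle G,u\rangle-\nu^2/\kappa.$$
It therefore suffices to show $\Psi\ge0$ for every $j$. The first two terms of $\Psi$ equal $t\langle r,r-r^v\rangle$, where $r^v=(q^*+2v,s^*)$.

*Case 2: $\delta/4\le\nu\le9\delta/8$.* Take $\lambda=7\nu/(8\kappa\delta^3)$. Since $0\le t\le R^2$,
$$t\langle r,r-r^v\rangle\ge\min_{a\ge0}a^3(a-\|r^v\|)=-\tfrac{27}{256}\|r^v\|^4.$$
With $\xi=\langle q^*,v\rangle/\nu\in[-d,d]$, we obtain
$$\Psi\ge-\frac{27}{256}(d^2+4\nu^2+4\nu\xi)^2+\frac{\nu^2}{\kappa}\Big(1+\frac{7d^2\xi}{8\delta^3}\Big).$$
The right side is concave in $\xi$, so we need only check $\xi=\pm d$. For such $\xi$, put $X=\xi/\delta\in[-1,1]$ and $\beta=2\nu/\delta\in[\frac12,\frac94]$. The required inequality becomes
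$$\frac{27}{64}\kappa\delta^2\Big(\frac{(\beta+X)^2}{\beta}\Big)^2\le1+\frac78X^3. \tag{15}$$

The function $\beta\mapsto\beta+2X+X^2/\beta$ is convex. Comparing its endpoint values gives $(\beta+X)^2/\beta\le\frac49(X+\frac94)^2$. Since $\kappa\delta^2\le3/16$, inequality (15) follows if
$$h(X):=64+56X^3-(X+\tfrac94)^4=\tfrac{9823}{256}-\tfrac{729}{16}X-\tfrac{243}{8}X^2+47X^3-X^4$$
is nonnegative on $[-1,1]$. On $[-1,0]$, we have $h(X)\ge38-34|X|>0$. On $[0,1]$, we have
$$h(X)\ge7+(1-X^2)(31-46X).$$
This is at least $7$ for $X\le31/46$. For larger $X$, it is at least $7-2(1-X)(46X-31)\ge7-\frac{225}{92}>0$.

*Case 3: $\nu\ge9\delta/8$.* Take $\lambda=1/(\kappa\delta^2)$, and put
$$p_1=\|q^*\|/\delta,\qquad p_2=\|s^*\|/\delta,\qquad\omega=p_1^2+p_2^2=d^2/\delta^2\le1.$$

Suppose first that $R^2\ge\delta/(2\kappa)$. Completing the square in $tq-G$ gives
$$\Psi\ge t\Big[R^2-\kappa t\|q\|^2-\delta\big((1-\omega)p_1\|q\|+p_2\|s\|\big)\Big]-\frac{\delta^2\omega^2p_1^2}{4\kappa}.$$
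Put $\eta=m^2-\|q\|^2\ge0$, so that $t\|q\|^2=R^2(1-\eta)$. Using $\|q\|\le m$ and $m\ge1$, we have
$$\begin{aligned}(1-\omega)p_1\|q\|+p_2\|s\|&\le\tfrac12\big[(1-\omega)(p_1^2+m^2)+p_2^2+\|s\|^2\big]\\&=\tfrac12\big[R^2+\eta-\omega p_1^2-\omega(m^2-1)\big]\\&\le\tfrac12\big[R^2+\eta-\omega p_1^2\big].\end{aligned}$$
Because $1-\kappa=\delta/2$, it follows that
$$\Psi\ge t\eta\Big(\kappa R^2-\frac\delta2\Big)+\frac{\delta\omega p_1^2}{2}\Big(t-\frac{\delta\omega}{2\kappa}\Big).$$
Both terms are nonnegative, since $t\ge\min\{1,R^2\}\ge\delta/(2\kappa)$.

Suppose instead that $\ell:=\kappa R^2<\delta/2\le1/4$. Then $R<1$ and $t=R^2$. From $\langle r,r-r^v\rangle\ge-\|r^v\|^2/4$ and $|\omega-\ell|\le1-\ell$, we get
$$\begin{aligned}\kappa\Psi&\ge(1-\ell)\nu^2+(\omega-\ell)\langle q^*,v\rangle-\frac{\ell\delta^2}{4}\\&\ge(1-\ell)\nu(\nu-\delta)-\frac{\ell\delta^2}{4}\ge\Big(\frac34\cdot\frac9{64}-\frac1{16}\Big)\delta^2>0.\end{aligned}$$
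This proves (iii). □

**Lemma 3.4** *Suppose $M=1$ or $\delta\le1$. If $x_k\rightharpoonup\hat x$ and $G(x_k)\to0$, then $\hat x\in S$.*

*Proof* Fix $x^*\in S$. If $M=1$, then $\|\Gamma(r)\|\ge\min\{\|q\|,\|q\|^3\}$, so $\nabla F_1(x_k)\to0$. Convexity gives $\limsup_kF_1(x_k)\le F_1(x^*)$.

If $\delta\le1$, then (13) shows that every $\Lambda_j$, evaluated at $x_k$, tends to zero. The first inequality in (8) gives $\limsup_kF_j(x_k)\le F_j(x^*)$ for every $j$.

In both cases, weak lower semicontinuity yields $\hat x\in S$. □

*Proof of Theorem 3.2* The set $S$ is closed and convex, so the contraction $P_SV$ has a unique fixed point $\bar x$. By (5), (6) and $\delta<\tau_M(\rho)$, Lemma 3.3 applies with some $\kappa>\rho/4$. Lemma 3.4 also applies.

Put $T_n=I-\frac{\rho_n}{2L}G$. By (11) and (C3), there is $c>0$ such that
$$\|T_nx-\bar x\|^2\le\|x-\bar x\|^2-\frac{\rho_n}{L^2}\Big(\kappa-\frac{\rho_n}4\Big)\|G(x)\|^2\le\|x-\bar x\|^2-c\|G(x)\|^2. \tag{16}$$

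*Claim 1:* There are numbers $\varepsilon_n\to0$ and vectors $e_n$ such that
$$x_{n+1}=\alpha_nV(x_n)+(1-\alpha_n)T_nx_n+\alpha_ne_n,\qquad\|e_n\|\le\varepsilon_n(1+\|x_n-\bar x\|). \tag{17}$$

Let $D=C_n\times Q_{j,n}$. Since $D\supset D_j$, we have $\|r_D(\bar x)\|\le\delta$. For $r=r_D(y)$, inequality (7) gives
$$R^2\le L\|q\|\|y-\bar x\|+\delta R.$$
Hence $R^2\le2L\|q\|\|y-\bar x\|+\delta^2$, and so $t\le2L\|y-\bar x\|+\delta^2$.

Apply this bound at $y=x_n$ and at $y=y_n$. By (10), $r_D(x_n)=r_{D_j}(x_n)$. Lemmas 2.1 and 2.2 therefore give
$$\|z_n-T_nx_n\|\le K\big(1+\|x_n-\bar x\|+\|y_n-x_n\|\big)\|y_n-x_n\|,$$
with $K$ independent of $n$. Moreover, $\|V(y_n)-V(x_n)\|\le\|y_n-x_n\|$, and $\|y_n-x_n\|=o(\alpha_n)$ by (C2). This proves (17).

*Claim 2:* The sequence $\{x_n\}$ is bounded.

For large $n$, we have $\varepsilon_n\le(1-\gamma)/2$. Then (16) and (17) give
$$\|x_{n+1}-\bar x\|\le\Big(1-\frac{1-\gamma}2\alpha_n\Big)\|x_n-\bar x\|+\alpha_n\big(\|V(\bar x)-\bar x\|+1\big).$$
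Boundedness follows by induction. In particular, $e_n\to0$.

*Claim 3:* $x_n\to\bar x$.

We use the standard viscosity argument [16, 17]. Put $a_n=\|x_n-\bar x\|^2$. From (16), (17) and $\|f+g\|^2\le\|f\|^2+2\langle g,f+g\rangle$, we obtain
$$a_{n+1}\le(1-(1-\gamma)\alpha_n)a_n+2\alpha_n\langle V(\bar x)-\bar x+e_n,\,x_{n+1}-\bar x\rangle. \tag{18}$$
By boundedness, we also have
$$a_{n+1}\le a_n-c\|G(x_n)\|^2+O(\alpha_n).$$

Suppose $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $G(x_{n_k})\to0$, and (17) gives $x_{n_k+1}-x_{n_k}\to0$. By Lemma 3.4, every weak cluster point of $\{x_{n_k+1}\}$ belongs to $S$. Since $\bar x=P_SV(\bar x)$,
$$\limsup_k\langle V(\bar x)-\bar x+e_{n_k},\,x_{n_k+1}-\bar x\rangle\le0.$$
Lemma 2.4, applied to (18), gives $a_n\to0$. □

*Remark 3.5* Replacing $\max\{1,\cdot\}$ by $\max\{\mu^2,\cdot\}$, with $\mu>0$, amounts to rescaling the variables and multiplies the tolerance by $\mu$. In contrast, suppose $M=1$ and the safeguard is removed. Whenever the step is defined,
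$$\|z_n-y_n\|\ge\rho_n\sqrt{F_{1,n}(y_n)/(2L)},$$
so the iterates cannot converge if $\delta>0$. The positive tolerance is therefore due to the safeguard.

*Remark 3.6* The limit generally differs from the weighted least-squares solution. Take $H_1=H_2=C=\mathbb R$, $A=I$, $Q_1=\{0\}$, $Q_2=\{1/2\}$ and $w=(8/9,1/9)$. Then $S=\{1/6\}$ and $\delta=\sqrt2/3<1/2$. Under (C1)–(C3) with $\rho\le3$, the iterates converge to $1/6$. The weighted least-squares solution is $1/18$.

For two sets in the same space, $\delta$ is simply the gap between them.

**Corollary 3.7** *Let $M=1$, $H_1=H_2$ and $A=I$. Suppose that $\operatorname{dist}(C,Q_1)$ is attained and is smaller than $\tau_1(\rho)$. Under (10) and (C1)–(C3), Algorithm 1 converges strongly to the midpoint of a pair of nearest points of $C$ and $Q_1$.*

*Proof* The set $S$ consists of these midpoints. Also $L=2$ and $\min F_1=\frac14\operatorname{dist}^2(C,Q_1)$, so $\delta=\operatorname{dist}(C,Q_1)$. □

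## 4 Examples

Let $\Delta_M(\rho)$ be the supremum of all $\Delta\ge0$ with the following property: on every problem with $M$ range sets, $S\ne\emptyset$ and $\delta<\Delta$, every run of Algorithm 1 satisfying (10) and (C1)–(C3) converges strongly to a point of $S$. Theorem 3.2 gives $\Delta_M\ge\tau_M$.

The next two examples give upper bounds. Both use $V=0$, $\theta_n=0$, $\rho_n=\rho$ and $\alpha_n=1/(n+n_0)$ with $n_0$ sufficiently large. Repeating a range set and dividing its weight does not change the iteration, so each example extends to every larger $M$.

*Example 4.1 (A two-cycle for every $\delta>\tau_1(\rho)$)* Fix $a\ge1$ and put $\sigma=\max\{1,\delta\}$. In $H_1=H_2=\mathbb R^2$, take
$$A=\operatorname{diag}(a,-1/a),\qquad W=\{\xi:|\xi_1|+\sigma\xi_2\le-\sigma\delta\},\qquad C=W/L,\qquad Q_1=aC,$$
where $L=1+a^2$.

Let $x=(U/L,0)$ and $(U,0)-P_W(U,0)=(\zeta_1,\zeta_2)$. Since $Ax=ax$, direct calculation gives
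$$\nabla F_1(x)=(\zeta_1,0),\qquad2LF_1(x)=\zeta_1^2+\zeta_2^2.$$
At $U=0$, we have $(\zeta_1,\zeta_2)=(0,\delta)$. Thus $0\in S$, and the inconsistency (4) equals $\delta$.

For $U\ge\delta/\sigma$, the projection lies on an edge of $W$, and
$$(\zeta_1,\zeta_2)=\frac{U+\sigma\delta}{1+\sigma^2}(1,\sigma).$$
In particular, $\zeta_1\ge1$ when $U\ge U_*:=1+\sigma^2-\sigma\delta$; note that $U_*\ge1\ge\delta/\sigma$. By symmetry, the iteration on this axis satisfies
$$U_{n+1}=(1-\alpha_n)\operatorname{sgn}(U_n)\Big(|U_n|-\frac\rho2\big(|U_n|+\sigma\delta\big)\Big)\qquad\text{when }|U_n|\ge U_*.$$

Put $U_\infty=\rho\sigma\delta/(4-\rho)$. The condition $\delta>\tau_1(\rho)$ is equivalent to $\eta:=U_\infty-U_*>0$. Let $\lambda=|1-\rho/2|<1$ and $\epsilon_n=\big||U_n|-U_\infty\big|$. Whenever $\epsilon_n\le\eta$, the sign of $U_n$ reverses and
$$\epsilon_{n+1}\le\lambda\epsilon_n+\alpha_nU_\infty.$$
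Choose $n_0$ so that $\alpha_nU_\infty\le(1-\lambda)\eta$ for all $n$. Every start on this axis with $\epsilon_1\le\eta$ then has $\epsilon_n\to0$. The iterates approach the two-cycle $\pm(U_\infty/L,0)$.

Consequently, $\Delta_M(\rho)\le\tau_1(\rho)$ for every $M$. The example works for each prescribed norm $\|A\|\ge1$.

*Example 4.2 (Two range sets)* Take $H_1=H_2=C=\mathbb R$, $Ax=ax$ with $a>0$, and $Q_j=\{-\beta_j/a\}$ for $j=1,2$. In the variable $U=a^2x$, the iteration is
$$U_{n+1}=(1-\alpha_n)\Big(U_n-\frac\rho2\sum_jw_j\varphi(U_n+\beta_j)\Big),\qquad\varphi(\xi)=\xi\min\{1,\xi^2\}.$$
If $\sum_jw_j\beta_j^3=0$, then $S=\{0\}$ and $\delta=\sqrt{1+a^{-2}}\max_j|\beta_j|$. The recursion does not involve $a$, so we may take $\delta$ arbitrarily close to $\max_j|\beta_j|$.

(a) Let $\beta_1=\beta>1$ and $\beta_2=-1/2$, and choose the weights so that $w_1\beta^3=w_2/8$. Then
$$\sum_jw_j\varphi(\beta_j)=w_1(\beta-\beta^3)\ne0,$$
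so no run converges to $0$. Letting $\beta\downarrow1$ and $a\to\infty$ gives $\Delta_M(\rho)\le1$ for $M\ge2$.

(b) Let $4/3<\rho<3$, $w_1=w_2=1/2$ and $\beta_1=-\beta_2=\beta$. The number
$$\beta_\rho=\frac{1+\sqrt{16/\rho-3}}4\in(0,1)$$
satisfies $3\beta_\rho^2+(1-\beta_\rho)^2=4/\rho$. For $\beta$ slightly larger than $\beta_\rho$, we have $\beta<1$ and
$$3\beta^2<4/\rho<3\beta^2+(1-\beta)^2.$$
While $|U_n|\le U_+:=1-\beta$, the iteration gives
$$|U_{n+1}|=(1-\alpha_n)\psi(|U_n|),\qquad\psi(U)=U\Big|1-\frac\rho2(U^2+3\beta^2)\Big|.$$

Here $\psi(U_+)>U_+$, and $\psi(U_-)\le U_-$ for some $U_-\in(0,U_+)$. For large $n_0$, the image of $J=[U_-,U_+]$ under each map $(1-\alpha_n)\psi$ contains $J$. Hence the sets of starting points in $J$ whose first $n$ iterates have modulus in $J$ are nonempty, compact and nested. A point of their intersection generates an orbit bounded away from $0$. Thus $\Delta_M(\rho)\le\beta_\rho$ for $M\ge2$.

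**Theorem 4.3** *We have $\Delta_M(\rho)=\tau_M(\rho)$ if $M=1$, if $\rho\le4/3$, or if $\rho\ge3$. For $M\ge2$ and $4/3<\rho<3$,*
$$\tau_M(\rho)\le\Delta_M(\rho)\le\min\{\tau_1(\rho),\beta_\rho\}\le\tfrac32\tau_M(\rho). \tag{19}$$

*Proof* Theorem 3.2 and Examples 4.1 and 4.2 give everything except the last inequality. Put $\zeta=\sqrt{16/\rho-3}$. If $\zeta\le2$, then $\beta_\rho\le\frac34=\frac32\cdot\frac12$. If $\zeta\ge2$, then $\beta_\rho\le\frac32\cdot\frac{\zeta-1}2$. □

**Table 1** Tolerances given by Theorem 4.3

| $\rho$ | $M=1$ | any $M\ge2$ |
|---|---|---|
| $1$ | $\sqrt3$ | $1$ |
| $2$ | $1$ | between $(\sqrt5-1)/2$ and $(\sqrt5+1)/4$ |
| $3$ | $1/2$ | $1/2$ |
| $3.5$ | $1/4$ | $1/4$ |

The last example shows that neither $N=1$ nor condition (10) can simply be omitted.

*Example 4.4 (Zero tolerance)* Let $\varepsilon>0$ be arbitrary and assume (C1)–(C3). In both problems below, convergence $x_n\to x$ would imply $y_n\to x$ and $z_n-y_n\to0$.

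(a) For $N\ge2$, the method of [7] uses the relaxed domain set farthest from $y_n$. Take $H_1=H_2=Q_1=\mathbb R$, $A=I$, $C_1=\{\varepsilon\}$ and $C_2=\{-\varepsilon\}$, with distance functions as level functions. If $x_n\to x$, the selected distance $b_n$ tends to $|x|+\varepsilon$. Then
$$|z_n-y_n|=\tfrac{\rho_n}2\min\{b_n,b_n^3\}$$
does not tend to zero. Hence no run converges.

(b) In $\mathbb R^2$, take $A=I$, $Q_1=\{\xi:\xi_2\ge0\}$ and $C=\{c\le0\}$, where $c(\xi)=|\xi_1|+\xi_2+\varepsilon$. Then $\delta=\varepsilon$. Form $C_n$ by linearizing $c$ with a subgradient $g_n\in\{(1,1),(-1,1)\}$, and relax $Q_1$ by its distance function.

Suppose $x_n\to x=(x^{(1)},x^{(2)})$. Since $z_n-y_n\to0$ and $\|\nabla F_{1,n}\|^2\le2LF_{1,n}$, we get $\nabla F_{1,n}(y_n)\to0$. On the other hand,
$$\nabla F_{1,n}(y_n)=\tfrac12\max\{c(x),0\}\,g_n+\big(0,\min\{x^{(2)},0\}\big)+o(1).$$
The first coordinate forces $c(x)\le0$, and the second then forces $x^{(2)}\ge0$. These conditions are incompatible, so no run converges.

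*Remark 4.5* Several domain sets can be handled by moving them to the range. Replace $A$ by $x\mapsto(x,Ax)$, take $C=H_1$, and use the range sets $C_i\times H_2$ and $H_1\times Q_j$. Under its hypotheses, Theorem 3.2 then applies with $L=2+\|A\|^2$. The limit minimizes a weighted sum of the fourth powers of all $N+M$ distances.

## 5 Conclusions

The safeguard in the method of [7] allows exact convergence on inconsistent problems, without decreasing stepsizes or an estimate of $\|A\|$. We proved this for one domain set, fixed weights and relaxations satisfying (10), under (C1)–(C3), when a least fourth-power solution exists and $\delta<\tau_M(\rho)$. The tolerance is optimal for the SFP at every $\rho\in(0,4)$, and for any number of range sets when $\rho\le4/3$ or $\rho\ge3$.

We have not decided the borderline case $\delta=\Delta_M(\rho)$, nor the exact tolerance for $M\ge2$ and $4/3<\rho<3$. We conjecture that the upper bound $\min\{\tau_1(\rho),\beta_\rho\}$ in (19) is exact. Additional range sets would then lower the tolerance precisely when $\rho<(3+\sqrt5)/2$.
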